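# Sum and Difference of Squares: A Short Proof for Stochastic Context Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin et al. analyze Stochastic Context for Action Expert Pretraining (SCAP) in a four-parameter model. They prove that single-modality pretraining can permanently close a vision–language gate, while random masking keeps the gate open and weakens a visual shortcut. We give a shorter proof. Each of the two positive results follows from differentiating one quantity: a sum of squared parameter errors for the gate, and a difference of squared parameter errors for the shortcut. No matrix exponential, eigenvalue, second-order equation or Hessian is needed. The argument also relaxes the protection condition from $q^2>\lambda(1+c)^2$ to $q^2\ge\lambda c$, and gives an explicit pretraining time that suffices for language to dominate.

## 1. Introduction

A vision–language–action policy can learn to ignore its instruction when the scene already predicts the action. One remedy is to pretrain the action expert on a single modality [2]. Lin et al. [1] exhibit a model in which this remedy destroys the ability to combine the two modalities. They propose SCAP instead, which masks both modalities at random before training on full inputs.

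However, their proof that masking works takes several steps. For the gate, they use a loss barrier, rebuild it when the objective changes, and obtain convergence from a Hessian. For the shortcut, they solve a matrix equation, derive a second-order equation for the gap between two weights, compute its decay rates, and integrate its solution. Most of this work serves to determine one sign. Can that sign be found without solving for the trajectory?

It can, by measuring the parameters from their limits. The sum of the two squared gate errors decays under both objectives, so the change of stage needs no separate treatment. The difference of the two squared shortcut errors satisfies a first-order identity with a nonnegative right side, which gives the sign and convergence together.

Our contributions are:

- We replace the spectral analysis of the shortcut by one identity, Eq. (9).
- We prove gate protection and convergence for both stages with one estimate, Eq. (6), under a weaker hypothesis.
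- We recover all three conclusions of [1] with explicit rates, using only one-variable calculus.

## 2. Related Work

**Masking and modality imbalance.** Dropout acts as an adaptive regularizer [3] and equalizes weights in shallow linear networks [4]. Competition between modalities during training is analyzed in [5]. The closest work is [1], which contains the only earlier proof of this theorem that we know. The model, the closure calculation, the quantity $\delta$ with its evolution equations, and the flow-matching construction are theirs. We rederive each of them and assume no result from that paper.

**Lyapunov functions and invariant cones.** Both of our devices are standard. Yehudai and Shamir [6] track the squared distance to the target when learning a ReLU neuron. Vardi et al. [7] keep such a neuron active by starting below the trivial loss, which resembles the barrier in [1]. Equation (9) is a planar instance of the quadratic-form test for invariance of the Lorentz cone, developed for linear maps by Loewy and Schneider [8] and for linear flows by Stern and Wolkowicz [9]. Our contribution is the choice of two quadratic forms that settle this model.

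## 3. Analysis of Stochastic Context Pretraining

### 3.1. Model and Main Result

Let $C,D,H$ be independent uniform signs and let $Z=D$. Vision supplies $(Z,C)$, language supplies $(D,H)$, and the target is $(D,CH)$. Mask bits $m_Z,m_C,m_D,m_H$, independent of these cues, record which are visible. Fix $\kappa\ge1$, $\lambda>0$ and $c>1$, and write

$$a=\kappa w_{\rm v},\quad d=w_{\rm l},\quad R=b+u+c,\quad g=\kappa^2,\quad \beta=g+1 .$$

The direct and joint predictions are

$$h_{\rm d}=a\,m_ZZ+d\,m_DD,\qquad h_{\rm j}=\sqrt\lambda\,R+m_Cm_H[u]_+\,CH,$$

where $[u]_+=\max(u,0)$. We call $u$ the gate. The parameters $(w_{\rm v},w_{\rm l},b,u)$ start at $(0,0,0,1)$ and follow the gradient flow of half the expected squared error, with time denoted by $T$.

Put $\alpha=\Pr(m_Cm_H=1)$. Since $\mathbb E[CH]=0$ and $D^2=(CH)^2=1$, the loss is the sum of

$$\mathcal L_{\rm d}=\tfrac12\mathbb E(am_Z+dm_D-1)^2,\qquad
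\mathcal L_{\rm j}=\tfrac12\big[\lambda R^2+1-\alpha+\alpha(1-[u]_+)^2\big]. \tag{1}$$

These two terms share no parameters. The second gives

$$\dot b=-\lambda R,\qquad \dot u=-\lambda R+\alpha(1-u)\mathbf 1_{\{u>0\}}. \tag{2}$$

No trajectory below meets $u=0$ while $\alpha>0$, so the convention at the kink is immaterial.

Single-modality training hides all visual cues or all language cues, so $\alpha=0$. SCAP keeps each cue independently with probability $q\in(0,1)$, so $\alpha=q^2$. Full-input training is the case $q=1$. In these last two cases, $\dot a=\kappa\dot w_{\rm v}=-g\,\partial_a\mathcal L_{\rm d}$, and hence

$$\dot a=gq(1-a-qd),\qquad \dot d=q(1-d-qa). \tag{3}$$

A route pretrains for time $T_{\rm p}$ and then uses full inputs forever. Route MF pretrains with SCAP, and route F uses full inputs throughout. A superscript $\infty$ denotes the limit along a route. The flip loss $\mathcal E_{\rm flip}$ is the full-input direct loss evaluated with $Z=-D$.

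**Theorem** (Lin et al. [1], Secs. 3.2–3.4, with a weaker hypothesis in (ii) and an explicit time in (iii)).

**(i) Closure.** Suppose single-modality pretraining lasts $T_{\rm p}>T_{\rm close}:=\frac1{2\lambda}\log\frac{c+1}{c-1}$. Then $u<0$ throughout full-input training, and $\mathcal L_{\rm j}$ decreases to $\frac12$, although its minimum is $0$.

**(ii) Preservation.** Suppose $q^2\ge\lambda c$. Along F, and along MF for every $T_{\rm p}$, we have $u>0$ at all times, $(b,u)\to(-c-1,1)$ and $\mathcal L_{\rm j}\to0$. The statements about $(b,u)$ also hold if masking never stops.

**(iii) Shortcut reduction.** Suppose $g>1$. Then

$$(a_{\rm F}^\infty,d_{\rm F}^\infty)=\frac{(g,1)}{\beta},\qquad
(a_{\rm MF}^\infty,d_{\rm MF}^\infty)=\frac{(g-\delta_{\rm p},\,1+\delta_{\rm p})}{\beta}, \tag{4}$$

where $\delta_{\rm p}$ increases strictly from $0$ to $\delta_*:=\frac{g-1}{1+q}$ as $T_{\rm p}$ runs from $0$ to $\infty$. For every $T_{\rm p}>0$,

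$$0<a_{\rm MF}^\infty<a_{\rm F}^\infty,\qquad d_{\rm MF}^\infty>d_{\rm F}^\infty,\qquad
\mathcal E_{\rm flip,MF}^\infty<\mathcal E_{\rm flip,F}^\infty .$$

Language dominates, meaning $d_{\rm MF}^\infty>a_{\rm MF}^\infty$, exactly when $\delta_{\rm p}>\frac{g-1}2$. This holds whenever

$$T_{\rm p}\ge T_{\rm lang}:=\frac1{q(1-q)}\log\frac{2\beta}{(g-1)(1-q)} .$$

The hypothesis $q^2>\lambda(1+c)^2$ of [1] implies the one in (ii), because $(1+c)^2>4c$.

### 3.2. Closing the Gate with One Modality

Whenever $\alpha=0$ or $u<0$, Eq. (2) reads $\dot b=\dot u=-\lambda R$. Starting from $(b,u)=(0,1)$, this system has $u-b=1$ and $\dot R=-2\lambda R$, so

$$R=(1+c)e^{-2\lambda T},\qquad u=\tfrac12(R+1-c). \tag{5}$$

This $u$ is negative for all $T>T_{\rm close}$. Equation (5) therefore solves Eq. (2) after the switch as well as before it. The continuation is unique because the vector field is affine on $\{u<0\}$.

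After the switch, $h_{\rm j}=\sqrt\lambda R$ ignores both modalities, and $\mathcal L_{\rm j}=\frac12(1+\lambda R^2)$ decreases to $\frac12$. The point $(b,u)=(-c-1,1)$ has full-input joint loss $0$. This proves (i).

### 3.3. Preserving the Gate with a Sum of Squares

In every stage considered in (ii), we have $\lambda c\le\alpha\le1$, and we use nothing else about the masks. Put $v=1-u$, and let

$$N=(b+c+1)^2+v^2=(R+v)^2+v^2$$

be the squared distance from $(b,u)$ to $(-c-1,1)$. Note that $N\le3(R^2+v^2)$.

Let $[0,\tau)$ be the maximal initial interval on which $u>0$. There, Eq. (2) and $\alpha\ge\lambda$ give

$$\dot N=2(R+v)(-\lambda R)+2v(\lambda R-\alpha v)=-2\lambda R^2-2\alpha v^2\le-\tfrac{2\lambda}3N, \tag{6}$$

with one-sided derivatives at the switch. Hence $N\le(c+1)^2e^{-2\lambda T/3}$.

In particular, $b+c+1\le\sqrt N\le c+1$, so $b\le0$. Substituting this into Eq. (2) gives

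$$\dot u\ \ge\ (\alpha-\lambda c)-(\alpha+\lambda)u\ \ge\ -(1+\lambda)u . \tag{7}$$

Thus $u\ge e^{-(1+\lambda)T}$ on $[0,\tau)$, and continuity forces $\tau=\infty$. The bound on $N$ now holds for all time, so $(b,u)\to(-c-1,1)$. The full-input joint loss $\frac12(\lambda R^2+v^2)$ therefore tends to $0$. This proves (ii).

### 3.4. Reducing the Shortcut with a Difference of Squares

**Full-Input Training.** Let $\delta=gd-a$. With $q=1$, Eq. (3) shows that $\delta$ is constant and that $1-a-d$ decays like $e^{-\beta T}$. The limit therefore solves $a+d=1$ and $gd-a=\delta_{\rm p}$, where $\delta_{\rm p}=\delta(T_{\rm p})$. This gives Eq. (4), with F as the case $T_{\rm p}=0$.

**Masked Pretraining.** Now let $q<1$, and measure both weights from the rest point of Eq. (3):

$$x=\frac1{1+q}-a,\qquad y=\frac1{1+q}-d .$$

Then $x(0)=y(0)=\frac1{1+q}$ and

$$\dot x=-gq(x+qy),\qquad \dot y=-q(y+qx). \tag{8}$$

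The derivative of $y^2-x^2$ is $2q\,[\,gx^2+(g-1)qxy-y^2\,]$. Adding $q(g+1)(y^2-x^2)$ yields

$$\boxed{\ \frac{\mathrm d}{\mathrm dT}\Big[e^{q\beta T}(y^2-x^2)\Big]=q(g-1)\,e^{q\beta T}\,(x^2+2qxy+y^2).\ } \tag{9}$$

The right side is nonnegative because $q<1$, and it is positive at $T=0$. The bracket starts at $0$, so $y^2>x^2$ for all $T>0$. Hence $y$ never vanishes and keeps its initial sign:

$$y>|x|\qquad\text{for all }T>0. \tag{10}$$

Since $\delta=\delta_*-(gy-x)$, Eqs. (8) and (10) give, for $T>0$,

$$\dot\delta=gq(1-q)(y-x)>0,\qquad \dot y\le-q(1-q)y,$$

and therefore

$$0<\delta_*-\delta=gy-x<\beta y\le\frac{\beta}{1+q}\,e^{-q(1-q)T}. \tag{11}$$

Thus $\delta$ increases strictly from $0$ to $\delta_*$.

**Language Dominance and Cue Flips.** For $T_{\rm p}>0$ we have $0<\delta_{\rm p}<\delta_*<g$, so Eq. (4) gives $0<a_{\rm MF}^\infty<a_{\rm F}^\infty$ and $d_{\rm MF}^\infty>d_{\rm F}^\infty$. The flip loss is $\frac12(1+a-d)^2$, which equals $2a^2$ on the line $a+d=1$. It is therefore strictly smaller at the MF limit than at the F limit.

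Finally, Eq. (4) shows that $d_{\rm MF}^\infty>a_{\rm MF}^\infty$ exactly when $\delta_{\rm p}>\frac{g-1}2$. For $T\ge T_{\rm lang}$, the last term in Eq. (11) is at most

$$\frac{(g-1)(1-q)}{2(1+q)}=\delta_*-\frac{g-1}2 .$$

Hence $\delta_{\rm p}>\frac{g-1}2$ whenever $T_{\rm p}\ge T_{\rm lang}$. This proves (iii). ∎

## 4. Comparison with the Original Argument

Section 3 contains the whole proof. Table 1 shows what it replaces. The closure argument is essentially unchanged, except that one formula now covers both stages.

| Step | Lin et al. [1] | This paper |
|---|---|---|
| Gate stays open under masking | Loss barrier (App. D.2) | Eqs. (6) and (7) |
| Gate stays open after the switch | Loss comparison and a second barrier (App. D.3) | No further step |
| Joint parameters converge | Positive definite Hessian (App. D.2) | Eq. (6) again |
| $\delta_{\rm p}>0$ | Second-order equation, its two roots and its explicit solution (App. E.2) | Eq. (9) |
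| $\delta_{\rm p}\to\delta_*$ | Matrix-exponential solution (App. E.2) | Eq. (10), which follows from Eq. (9) |

*Table 1.* **Steps of the two proofs.**

We do not compute the closed form of $\delta_{\rm p}$ found in [1], since none of the conclusions needs it. The new protection condition lowers the required $q^2$ by a factor of more than four. For the constants $c=2$ and $\lambda=1/64$ used as an example in [1], it admits $q\ge1/\sqrt{32}\approx0.177$, compared with $q>0.375$. We do not claim that this condition or $T_{\rm lang}$ is sharp.

## 5. Conclusion

The benefits of masking in the SCAP diagnostic model follow from two first-order calculations. A sum of squares protects the gate through both training stages. A difference of squares shows that the language weight stays farther from the masked optimum than the visual weight, so masking steadily increases the quantity $\delta$ that full-input training later conserves. These results concern the diagnostic model and make no claim about full-scale robot policies.

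## Appendix A. Transfer to Flow Matching

Lin et al. also realize their model as a flow-matching problem. We verify this correspondence for completeness. It is not used in Section 3.

Let $A=(D,CH)$. Draw $\epsilon\sim\mathcal N(0,I_2)$ and $t\in[0,1)$ independently of each other, of the cues and of the masks. Set $X=(1-t)\epsilon+tA$, with velocity target $U=A-\epsilon=(A-X)/(1-t)$. For each coordinate $r\in\{\mathrm d,\mathrm j\}$, define

$$f_r^0=\mathbb E[U_r\mid X_r,t],\qquad \gamma_r(s)=\frac{s-X_r}{1-t}-f_r^0 .$$

Then $\gamma_r(A_r)=U_r-f_r^0$ has mean zero. Its variance $\sigma^2$ is the same for both coordinates, and $\sigma^2\le\mathbb EU_r^2=2$ because conditional expectation is an orthogonal projection. Also $\sigma^2>0$: given $(X_r,t)$, both signs of $A_r$ have positive probability, and $\gamma_r(1)\ne\gamma_r(-1)$.

The velocity model is

$$f_{\rm d}=f_{\rm d}^0+am_Z\gamma_{\rm d}(Z)+dm_D\gamma_{\rm d}(D),\qquad
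f_{\rm j}=f_{\rm j}^0+\sigma\sqrt\lambda R+m_Cm_H[u]_+\gamma_{\rm j}(CH).$$

Its two residuals are

$$(am_Z+dm_D-1)\gamma_{\rm d}(D)\qquad\text{and}\qquad \sigma\sqrt\lambda R+(m_Cm_H[u]_+-1)\gamma_{\rm j}(CH).$$

Squaring and averaging gives $\frac12\mathbb E\|f-U\|^2=\sigma^2(\mathcal L_{\rm d}+\mathcal L_{\rm j})$. The parameters therefore follow the trajectories of Section 3, with times divided by $\sigma^2$ and training losses multiplied by $\sigma^2$.

Once the gate has closed, $f_{\rm j}$ is a function of $(X_{\rm j},t)$ alone. A sampler that integrates it using context-independent randomness produces a joint coordinate independent of $CH$, so its sign error is $\frac12$.
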